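# THE EXACT WORST-CASE ORDER OF PERTURBED GRADIENT RELAXATIONS FOR COPOSITIVE MOTZKIN–STRAUS MATRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Jibetean and Laurent approximate the infimum of a polynomial by semidefinite relaxations over the critical points of a perturbation. They apply this method to the quartic form attached to the matrix $t(I+A_G)-J$ of a graph $G$. We show that, when this matrix is copositive and $G$ has stability number $\alpha\ge2$, the worst-case order at which the relaxations reach the infimum is exactly $\alpha+2$. The main part is the lower bound: for every $\alpha\ge2$ and every $t\ge\alpha$, however large, there is a graph for which the value at order $\alpha+1$ tends to $-\infty$ as the perturbation vanishes. In the noncopositive case the order of exactness is not bounded in terms of $\alpha$. For $t=2$ and $\alpha=3$ it can be $\Omega(n^{2/3})$ on graphs with $n$ nodes.

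## 1. INTRODUCTION

Let $G$ be a graph on $n$ nodes with adjacency matrix $A_G$ and stability number $\alpha(G)$, and let $t>0$. This paper deals with the problem:

$$p^*:=\inf_{x\in\mathbb R^n}p(x),\quad\text{where } p(x):=\sum_{i,j=1}^nP_{ij}x_i^2x_j^2,\quad P:=t(I+A_G)-J,\tag{1}$$

and $J$ is the all-ones matrix. By the theorem of Motzkin and Straus [14], $p^*=0$ (that is, $P$ is copositive) if $t\ge\alpha(G)$, and $p^*=-\infty$ otherwise.

Problem (1) is a test case for the method of Jibetean and Laurent [11, Examples 7 and 8]. For $\lambda>0$, their method uses the perturbation

$$p_\lambda(x):=p(x)+\lambda\sum_{i=1}^nx_i^6.\tag{2}$$

Let $p_\lambda^*$ be the minimum of $p_\lambda$, which is attained, and let $\mu_\lambda^*$ be the minimum of $p$ over the real critical points of $p_\lambda$. Then $\mu_\lambda^*\ge p^*$, and $\mu_\lambda^*\to p^*$ as $\lambda\to0$. The relaxation of order $k\ge2$ is

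$$\begin{aligned}\mu^*_{k,\lambda}:=\inf\ \mathcal L(p)\ \text{ s.t. }\ &\mathcal L(1)=1,\quad \mathcal L(g^2)\ge0\ \ (\deg g\le k),\\ &\mathcal L(g\,\partial p_\lambda/\partial x_i)=0\ \ (\deg g\le2k-5,\ i=1,\dots,n),\end{aligned}\tag{3}$$

where $\mathcal L$ is a linear functional on the polynomials of degree at most $2k$. By [11, Lemmas 12, 14, 15], this is the combinatorial moment program (15) of [11]. The values $\mu^*_{k,\lambda}$ are nondecreasing in $k$ and at most $\mu_\lambda^*$. Set $M_h(\mathcal L):=(\mathcal L(x^{\beta+\gamma}))_{|\beta|,|\gamma|\le h}$. The method stops, and extracts a point, when an optimal solution satisfies

$$\operatorname{rank}M_h(\mathcal L)=\operatorname{rank}M_{h-1}(\mathcal L)\quad\text{for some }2\le h\le k.\tag{4}$$

1.1. **Some known bounds on the order.** The general theory of [11] gives $\mu^*_{k,\lambda}=\mu^*_\lambda$ for $k=4n$. Hua and Qu [10] extend this bound to square systems without solutions at infinity, and also apply it to copositivity. At the intermediate orders, Jibetean and Laurent point out that one does not know beforehand whether $\mu^*_{k,\lambda}$ lies above or below $p^*$. In their experiments on (1), some of which use a dehomogenized form, they take $t=2$, and condition (4) usually holds at order 3 or 4.

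A different test, due to Parrilo [15], asks whether $(\sum_ix_i^2)^rp$ is a sum of squares. De Klerk and Pasechnik [5] conjectured that $r=\alpha(G)-1$ suffices when $t=\alpha(G)$. This was verified for $\alpha(G)\le8$ in [9]; for the general case see the recent preprint of Baek and Vargas [2]. Vargas, Vera and Dickinson [16] give graphs on which a restricted version of this test needs about $\alpha(G)$ levels. This is the closest earlier lower bound that we know. It does not cover (3), which can use the gradient equations.

1.2. **Our results.** The following statements hold for every $\lambda>0$.

(I) If $t\ge\alpha(G)$, then $\mu^*_{k,\lambda}=p^*=0$ for all $k\ge\alpha(G)+2$ (Theorem 7).

(II) For every integer $\alpha\ge2$ and every $t\ge\alpha$, there is a graph $G$ with $\alpha(G)=\alpha$ for which $\mu^*_{\alpha+1,\lambda}\le-C\lambda^{-2}$, although $p^*=0$. The graph and the constant $C>0$ do not depend on $\lambda$ (Theorem 9).

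(III) There are arbitrarily large graphs with $\alpha(G)=3$ such that, for $t=2$ and $4\le k\le cn^{2/3}$, we have $\mu^*_{k,\lambda}<\mu^*_\lambda$ and no optimal solution satisfies (4). Here $c>0$ is an absolute constant. With $\alpha(G)=2$ and $t=2-4/n$, the same can happen for $4\le k\le(n-2)/4$ (Theorem 11).

Our main result is (II). Order $\alpha+2$ certifies every valid upper bound $t$ on the stability number, while order $\alpha+1$ can miss an arbitrarily weak one. Statement (I) has a short direct proof. It also follows from the statement conjectured in [5], as we show in Section 3.1.

The difficulty in (II) is that the relaxation of order $\alpha+1$ contains a moment for every set of $\alpha+1$ nodes, and each such set contains an edge. In this degree, multipliers already succeed for a simple reason. With $z_i:=x_i^2$,

$$\Big(\sum_iz_i\Big)^{\alpha-1}p=\sum_{i_0,\dots,i_\alpha}\Big(\tbinom{\alpha+1}{2}^{-1}\sum_{a<b}P_{i_ai_b}\Big)z_{i_0}\cdots z_{i_\alpha},$$

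and all coefficients are nonnegative once $t\ge\binom{\alpha+1}2$ (compare [5]). So (II) says that the gradient equations can fail in the degree $2\alpha+2$ in which even this linear certificate exists.

We prove (II) in two steps. We first average over true critical points for a disjoint union of many large cliques. We then change the squarefree moments of top degree, which the gradient equations leave free, so that every moment involving $\alpha+1$ cliques vanishes. In the second step we transfer this solution to a graph with stability number $\alpha$. This step uses the clique-free orthogonality graphs of Bishnoi, Ihringer and Pepe [3], and the almost orthogonal decompositions developed for high-dimensional expanders in [6, 8]. Statement (III) rests on Grigoriev's lower bound for the knapsack problem [7].

1.3. **Contents of the paper.** Section 2 rewrites (3) in the variables $z_i$ and collects the facts that we need about frames over finite fields and about unions of cliques. We prove (I) and (II) in Sections 3.1 and 3.2, and give the examples for (III) in Section 3.3.

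## 2. PRELIMINARIES

2.1. **Admissible functionals.** The substitution $x\mapsto\lambda^{-1/2}x$ shows that

$$\mu^*_{k,\lambda}=\lambda^{-2}\mu^*_{k,1},\qquad\mu^*_\lambda=\lambda^{-2}\mu^*_1,\tag{5}$$

and it preserves the ranks in (4). We may therefore take $\lambda=2/3$ in all proofs. Then $p=z^TPz$ and $\partial p_\lambda/\partial x_i=4x_i((Pz)_i+z_i^2)$.

For a set $S$ of nodes, write $z^S:=\prod_{i\in S}z_i$. A linear functional $L$ on the polynomials in $z$ of degree at most $k$ is *admissible of order $k$* for $(G,t)$ if $L(1)=1$ and

$$L(z^Sf^2)\ge0\quad\text{whenever }|S|+2\deg f\le k,\tag{6}$$

$$L\big(z^\gamma((Pz)_i+z_i^2)\big)=0\quad\text{whenever }\gamma_i\ge1,\ |\gamma|\le k-2.\tag{7}$$

Square factors can be absorbed in $f$, so (6) also holds with an arbitrary monomial in place of $z^S$. In particular, $L$ is nonnegative on monomials.

LEMMA 1. *For $\lambda=2/3$ and $k\ge3$, the value $\mu^*_{k,\lambda}$ is the infimum of $-\sum_iL(z_i^3)$ over the admissible functionals $L$ of order $k$.*

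*Proof.* A feasible solution of (3), restricted to the polynomials in $z$, is admissible. Conversely, extend an admissible $L$ by zero on the monomials in $x$ that have an odd exponent. The extension $\mathcal L$ satisfies the equations in (3) by (7). Writing $g=\sum_Sx^Sf_S(z)$, we get $\mathcal L(g^2)=\sum_SL(z^Sf_S^2)\ge0$. Finally, summing (7) with $z^\gamma=z_i$ over $i$ gives $L(z^TPz)=-\sum_iL(z_i^3)$. ∎

LEMMA 2. *We have $\mu^*_\lambda=3p^*_\lambda$. If $k\ge4$ and an optimal solution of (3) satisfies (4), then $\mu^*_{k,\lambda}=\mu^*_\lambda$.*

*Proof.* Euler's identity gives $\sum_ix_i\,\partial p_\lambda/\partial x_i=6p_\lambda-2p$. Hence $p=3p_\lambda$ at the critical points of $p_\lambda$, which proves the first claim. It also gives $\mathcal L(p)=3\mathcal L(p_\lambda)$ for every feasible $\mathcal L$ of order $k\geq3$.

If the rank equality in (4) holds for some $h\le k-1$, then it holds for $h=k-1$ [11, Corollary 7]. We may thus assume $h\ge3$. By the flat extension theorem of Curto and Fialkow ([4]; see [11, Theorem 5]), $\mathcal L$ agrees in degrees at most $2h$ with integration against a probability measure. Therefore $\mathcal L(p)=3\mathcal L(p_\lambda)\ge3p_\lambda^*=\mu^*_\lambda$. ∎

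2.2. **Frames over finite fields.** Fix integers $s\ge k\ge3$, write $[s]:=\{1,\dots,s\}$, and choose an odd prime $q$ such that

$$2^sk^2\epsilon\le1,\quad\text{where }\epsilon:=3/\sqrt q.\tag{8}$$

Let $E$ be a vector space over $\mathbb F_q$ of dimension $e$, with $1\le e\le k$, carrying a nondegenerate symmetric bilinear form of nonsquare discriminant. A *unit vector* is a vector $v$ with $\langle v,v\rangle=1$. For $A\subseteq[s]$, an *$A$-frame* is a family $\xi_A=(\xi_b)_{b\in A}$ of pairwise orthogonal unit vectors. There is no frame of size $e$, since it would be a basis with Gram determinant 1.

For $e\ge2$, the number $n_e$ of unit vectors depends only on $e$ and $q$, and

$$n_e=q^{e-1}\pm q^{\lfloor(e-1)/2\rfloor}\ge\tfrac23q^{e-1}\tag{9}$$

[13, Theorems 6.26 and 6.27]. The orthogonal complement of a frame is again nondegenerate with nonsquare discriminant. So every frame of size $j\le e-2$ can be extended by one vector in exactly $n_{e-j}>0$ ways.

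It follows that the uniform distributions on $A$-frames, for $|A|\le e-1$, are consistent under restriction. Moreover, given some of the vectors of a uniform frame, the others form a uniform frame in their orthogonal complement. Expectations and $L^2$-norms in this subsection refer to these distributions.

The next two lemmas follow the method of [6, 8], and the eigenvalue computation is that of [1, 3]. We include the proofs.

LEMMA 3. *Let $\xi$ be a uniform $T$-frame, where $|T|\le e-1$. For $A\subseteq T$, let $\Pi_A$ denote conditional expectation given $\xi_A$. Then, for $A,A'\subseteq T$,*

$$\|\Pi_A\Pi_{A'}-\Pi_{A\cap A'}\|\le|A\setminus A'|\,|A'\setminus A|\,\epsilon.$$

*Proof.* Set $C:=A\cap A'$, $i:=|A\setminus A'|$ and $j:=|A'\setminus A|$. The claim is clear if $ij=0$.

Let $i=j=1$. Given $\xi_C$, the two other vectors $u,v$ form a uniform frame in a space of dimension $l=e-|C|\ge3$. Let $M$ be the $0/1$ orthogonality matrix of the one-dimensional subspaces (lines) of this space. Counting the lines in one hyperplane, and in two distinct hyperplanes, gives

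$$M^2=q^{l-2}I+\frac{q^{l-2}-1}{q-1}J.$$

Let $g,g'$ be functions on the unit vectors, where $g$ has mean zero. Summing their values over each line gives vectors $\hat g,\hat g'$ with $J\hat g=0$. A line contains at most two unit vectors, so by (9),

$$|\mathbb E\,g(u)g'(v)|=\frac{|\hat g^TM\hat g'|}{n_ln_{l-1}}\le\frac{2q^{(l-2)/2}}{n_{l-1}}\|g\|\|g'\|\le\epsilon\|g\|\|g'\|.$$

For functions $\phi,\phi'$ of $\xi$, apply this conditionally on $\xi_C$ to $g=(\Pi_A-\Pi_C)\phi$ and $g'=\Pi_{A'}\phi'$. The Cauchy–Schwarz inequality then gives the claim.

For the remaining cases we use induction on $i+j$. Taking adjoints if necessary, assume $i\ge2$, and pick $b\in A\setminus A'$. Then

$$\Pi_A\Pi_{A'}-\Pi_C=(\Pi_A\Pi_{A'\cup\{b\}}-\Pi_{C\cup\{b\}})\Pi_{A'}+(\Pi_{C\cup\{b\}}\Pi_{A'}-\Pi_C),$$

which has norm at most $(i-1)j\epsilon+j\epsilon$. ∎

LEMMA 4. *Let $(\phi_\beta)$ be a finite family of real functions, where $\phi_\beta$ is defined on the $A_\beta$-frames of $E$ and $|A_\beta|\le e-1$. There is a matrix $\Gamma\succeq0$ such that $\Gamma_{\beta\beta'}=\mathbb E[\phi_\beta\phi_{\beta'}]$ whenever $|A_\beta\cup A_{\beta'}|\le e-1$.*

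*Proof.* For $|A|\le e-1$, let $H_A$ consist of the functions of $\xi_A$ that are orthogonal to all functions of $\xi_C$, for every proper subset $C$ of $A$. On the external direct sum $H:=\bigoplus_AH_A$, define

$$[g,g']:=\sum_{A,A':\,|A\cup A'|\le e-1}\mathbb E[g_Ag'_{A'}].$$

If $A\ne A'$, then $\Pi_{A\cap A'}$ annihilates at least one of $g_A,g'_{A'}$. By Lemma 3, the corresponding term is at most $k^2\epsilon\|g_A\|\|g'_{A'}\|$ in absolute value. Hence, by (8),

$$[g,g]\ge(1-2^sk^2\epsilon)\sum_A\|g_A\|^2\ge0.$$

By induction on $|A|$, every function of $\xi_A$ is a sum of elements of the spaces $H_C$ with $C\subseteq A$. Choose one such decomposition of each $\phi_\beta$, and regard it as an element $g^\beta\in H$. Then $\Gamma_{\beta\beta'}:=[g^\beta,g^{\beta'}]$ has the required properties. ∎

2.3. **Critical points for a union of cliques.** Fix $k\ge3$, $t>0$ and an integer $s$ with $s\ge k$ and $s>t$. Let $G_N$ be the disjoint union of $s$ cliques of size $N$, with node set $[s]\times[N]$. For this graph we write $w$ in place of $z$.

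For a set $S$ of nodes, $S_b$ denotes its part in the $b$-th clique, and $\pi(S):=\{b\mid S_b\neq\emptyset\}$. The *shape* of $S$ is $(|S_1|,\dots,|S_s|)$. Constants $C_0,C_1,\dots$ depend on $k,s,t$, but not on $N$.

For $r\in\mathbb R^s_{>0}$, consider the system

$$c_b^2+tr_bc_b=\sum_{a=1}^sr_ac_a\qquad(b=1,\dots,s).\tag{10}$$

It has a unique positive solution $c=c(r)$, which is continuous in $r$. Indeed, for $\sigma>0$ let $c_b(\sigma)$ be the positive root of $c_b^2+tr_bc_b=\sigma$. Then (10) amounts to $\sum_br_b/(c_b(\sigma)+tr_b)=1$, and the left side decreases strictly from $s/t>1$ to $0$. By uniqueness, $c(\rho r)=\rho c(r)$ for $\rho>0$.

LEMMA 5. *There is a finite nonempty set $\mathcal R\subset\mathbb Z^s$, all of whose entries are at least $k$, with the following property. Let $Q(r,c)$ be a polynomial of degree at most $k$ that vanishes at $(r,c(r))$ for all $r\in\mathcal R$. If a homogeneous component of $Q$ equals $c^\delta F(r_1c_1,\dots,r_sc_s)$, where $c^\delta$ is a monomial and $F$ is a form, then $F=0$.*

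*Proof.* Put $W(r):=(r_bc_b(r))_b$. The image of $W$ contains the nonempty open set of vectors $u\in\mathbb R^s_{>0}$ with $tu_b<\sum_au_a$ for all $b$. To see this, take $c_b=(\sum_au_a-tu_b)^{1/2}$ and $r_b=u_b/c_b$.

A form vanishing at $W(r)$ for all positive integer vectors $r$ vanishes on the whole image, by homogeneity and continuity, and is therefore zero. By finite dimensionality, there is a finite set $\mathcal R_0$ of positive integer vectors such that no nonzero form of degree at most $k$ vanishes on $W(\mathcal R_0)$.

Let $\mathcal R:=\{\rho r\mid r\in\mathcal R_0,\ \rho=k,\dots,2k\}$. For $r\in\mathcal R_0$, the polynomial $\rho\mapsto Q(\rho r,\rho c(r))$ has $k+1$ zeros. So each homogeneous component of $Q$ vanishes at $(r,c(r))$, and $F$ vanishes on $W(\mathcal R_0)$. ∎

From now on, assume that $N$ exceeds every entry of every $r\in\mathcal R$ by at least $k$. For a set $R$ of shape $r\in\mathcal R$, let $w(R)$ be the vector equal to $c_b(r)$ on $R_b$ and to $0$ outside $R$. By (10), evaluation at $w(R)$ is admissible for $(G_N,t)$. Let $\mathbb E_r[f]$ be the mean of $f(w(R))$ over all $R$ of shape $r$. Then

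$$\Lambda_0(f):=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\mathbb E_r[f]\tag{11}$$

is admissible of order $k$, and $\Lambda_0(w_i^3)>0$ for all $i$. The next lemma shows that $\Lambda_0$ satisfies (6) with a margin that is uniform in $N$.

LEMMA 6. *Let $|S|+2d=k$ with $d\ge1$, and let $\deg f\le d$. Let $\mathcal U$ be the family of sets of $d$ nodes disjoint from $S$, and let $f_U$ be the coefficient of $w^U$ in $f$. Then*

$$N^{-d}\sum_{U\in\mathcal U}f_U^2\le C_1N^{|S|}\Lambda_0(w^Sf^2).$$

*Proof.* We first show that, for each $U\in\mathcal U$,

$$f_U^2\le C_0\sum_{r\in\mathcal R}\sum_{X\subseteq U}\big(\mathbb E_r[f\mid R\cap(S\cup U)=S\cup X]\big)^2.\tag{12}$$

The conditioning events are nonempty by the choice of $\mathcal R$ and $N$. Neither side changes if we average $f$ over the permutations that preserve each clique and fix $S\cup U$ pointwise. So we may assume that $f$ is a linear combination of orbit sums of monomials. Each clique has at least $k$ nodes outside $S\cup U$, so the list of orbits does not depend on $N$.

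For a monomial of degree at most $d$, let $Y$ be the part of its support in $U$. Let $\delta_b$ be its degree in the $b$-th clique, and let $\nu_b$ be the number of nodes of its support that lie in that clique and outside $S\cup U$. Suppose that $R$ has shape $r$ and $R\cap(S\cup U)=S\cup X$, and let $\eta\in\{0,1\}^U$ be the incidence vector of $X$. The value of the orbit sum of the monomial at $w(R)$ is

$$\kappa\,\eta^Yc^\delta\prod_{b=1}^s\binom{r_b-|S_b|-\sum_{i\in U_b}\eta_i}{\nu_b},\qquad c=c(r).\tag{13}$$

Here $\kappa$ counts the arrangements of the exponents outside $S\cup U$, and $\kappa=1$ for a squarefree monomial.

The expression (13) does not involve $N$, and there are finitely many possible shapes of $S$ and $U$. By linear algebra, (12) will follow once we show that $f_U=0$ whenever its right side vanishes.

View (13) as a polynomial in independent variables $\eta,r,c$. Its degree is $|Y|+|\delta|+|\nu|$, and $|Y|+|\nu|\le|\delta|\le d$. So the degree is at most $2d$, with equality exactly for the monomials $w^{U'}$ with $U'\in\mathcal U$. The orbit of such a monomial is determined by $(Y,\nu)$. Let $a_{Y,\nu}$ be its coefficient in $f$, so that $a_{U,0}=f_U$.

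Reducing modulo $\eta_i^2=\eta_i$, write the value of $f$ as $\sum_{Y\subseteq U}\eta^YQ_Y(r,c)$. If the right side of (12) vanishes, then $Q_Y(r,c(r))=0$ for all $Y$ and all $r\in\mathcal R$. Suppose that some $a_{Y,\nu}$ is nonzero, and choose such a $Y$ that is minimal under inclusion. Only coefficients $a_{Y',\nu}$ with $Y'\subseteq Y$ can contribute to the component of degree $2d-|Y|$ of $Q_Y$. By minimality, this component is

$$\prod_bc_b^{|Y_b|}\cdot\sum_{|\nu|=d-|Y|}a_{Y,\nu}\prod_b\frac{(r_bc_b)^{\nu_b}}{\nu_b!}.$$

This contradicts Lemma 5. Hence $f_U=0$, and (12) is proved.

Now let $f$ be arbitrary again. Bound each squared conditional mean in (12) by the conditional mean of $f^2$. Then average over the images of $(U,X)$ under the permutations that preserve each clique and fix $S$ pointwise. This group is transitive on the sets $R\supseteq S$ of a given shape. So the mean of $f_U^2$ over each orbit in $\mathcal U$ is at most

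$$2^dC_0\sum_{r\in\mathcal R}\mathbb E_r[f^2\mid S\subseteq R].$$

The event $S\subseteq R$ has probability at least $N^{-|S|}$, and therefore

$$\mathbb E_r[w^Sf^2]\ge N^{-|S|}\prod_bc_b(r)^{|S_b|}\cdot\mathbb E_r[f^2\mid S\subseteq R].$$

Since $|\mathcal U|\le(sN)^d$, the lemma follows. ∎

## 3. APPLICATION TO MOTZKIN–STRAUS MATRICES

3.1. **Exactness at order $\alpha+2$.**

THEOREM 7. *If $t\ge\alpha(G)$, then $\mu^*_{k,\lambda}=0$ for all $k\ge\alpha(G)+2$ and all $\lambda>0$.*

*Proof.* Let $L$ be admissible of order $k$. We show, by downward induction on $|S|$, that

$$L(z^Sz_i^2)=L(z^S)=0\quad\text{for every nonempty stable set }S\text{ and every }i\in S.$$

Let $m_j$ be the number of nodes of $S$ that are equal or adjacent to $j$. Summing (7) with $z^\gamma=z^S$ over $i\in S$ gives

$$\sum_{i\in S}L(z^Sz_i^2)+\sum_{j=1}^n(tm_j-|S|)L(z^Sz_j)=0.$$

If $m_j\ge1$, then $tm_j-|S|\ge0$. If $m_j=0$, then $S\cup\{j\}$ is a larger stable set, and $L(z^Sz_j)=0$ by induction. So all terms are nonnegative, and $L(z^Sz_i^2)=0$ for $i\in S$.

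Put $u_l:=L(z^{S\setminus\{i\}}z_i^l)$. By (6), $u_2^2\le u_1u_3$ and $u_1^2\le u_0u_2$. As $u_3=0$, we get $u_1=L(z^S)=0$, which completes the induction.

In particular, $L(z_i^3)=0$ for all $i$. Evaluation at the origin is admissible, so Lemma 1 gives $\mu^*_{k,\lambda}=0$. ∎

If $t<\alpha(G)$, then $p_\lambda$ takes negative values near the origin, and $\mu^*_{k,\lambda}\le3p_\lambda^*<0$ for all $k$. For an integer $t\ge1$ we thus obtain a test that needs no rank condition:

$$\alpha(G)\le t\iff\mu^*_{t+2,\lambda}=0.\tag{14}$$

Here is the link with [5]. Set $\sigma:=\sum_iz_i$, and suppose that $\sigma^rp$ is a sum of squares in $x$. If $L$ is admissible of order $r+3$, then

$$0\le L(\sigma^rz^TPz)=-\sum_iL(\sigma^rz_i^3)\le-\sum_iL(z_i^{r+3}).$$

The inequalities $L(z_i^l)^2\le L(z_i^{l-1})L(z_i^{l+1})$ then give $L(z_i^3)=0$. So the statement conjectured in [5] also yields Theorem 7.

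3.2. **Failure at order $\alpha+1$.** We begin with the graph $G_N$ and keep the notation of Section 2.3.

PROPOSITION 8. *For $N$ large enough, there is an admissible functional $\Lambda$ of order $k$ for $(G_N,t)$ such that $\Lambda(w_i^3)>0$ for all $i$, and $\Lambda$ vanishes on every monomial that involves $k$ different cliques.*

*Proof.* We define two functionals $D$ and $\Delta$ that vanish on all monomials except the squarefree monomials $w^Z$ with $|Z|=k$. Set $D(w^Z):=\Lambda_0(w^Z)$ if $|\pi(Z)|=k$, and $D(w^Z):=0$ otherwise. In the first case, (11) gives

$$D(w^Z)=N^{-k}\omega(\pi(Z)),\quad\text{where }\omega(T):=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\prod_{b\in T}r_bc_b(r).$$

Set also

$$\Delta(w^Z):=N^{-k}\,\big|\{A\subseteq[s]\mid\pi(Z)\subseteq A,\ |A|\le k-1\}\big|.$$

For a constant $K>0$ to be chosen below, let

$$\Lambda:=\Lambda_0-D+K\Delta.\tag{15}$$

Then $\Lambda$ vanishes on the monomials involving $k$ cliques. No squarefree monomial of degree $k$ occurs in (7). Hence $\Lambda$ satisfies (7), and also $\Lambda(1)=1$ and $\Lambda(w_i^3)>0$.

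It remains to verify (6). If $|S|+2\deg f<k$, then $\Lambda(w^Sf^2)=\Lambda_0(w^Sf^2)\ge0$. If $|S|=k$, then $\Lambda(w^S)\ge0$ by construction. So let $|S|+2d=k$, where $d=\deg f\ge1$. With $\mathcal U$ and $f_U$ as in Lemma 6, the squarefree part of degree $k$ of $w^Sf^2$ is

$$\sum_{U,U'\in\mathcal U,\ U\cap U'=\emptyset}f_Uf_{U'}\,w^{S\cup U\cup U'}.$$

Define

$$\Theta:=N^{-d}\sum_{U\in\mathcal U}f_U^2,\qquad F_A:=N^{-d}\sum_{U\in\mathcal U,\ \pi(U)\subseteq A}f_U,\qquad\Sigma:=\sum_{A\supseteq\pi(S),\ |A|\le k-1}F_A^2.$$

The number $N^{|S|}\Delta(w^Sf^2)$ is obtained from $\Sigma$ by expanding the squares and omitting the pairs with $U\cap U'\ne\emptyset$. Each $U$ meets at most $d(sN)^{d-1}$ members of $\mathcal U$. Using $2|f_Uf_{U'}|\le f_U^2+f_{U'}^2$, we find

$$N^{|S|}\Delta(w^Sf^2)\ge\Sigma-C_2\Theta/N.\tag{16}$$

Next, for a $d$-subset $T$ of $[s]\setminus\pi(S)$, set $\varphi_T:=N^{-d}\sum_{U\in\mathcal U,\,\pi(U)=T}f_U$. We have $D(w^Sf^2)=0$ unless $|\pi(S)|=|S|$, in which case

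$$N^{|S|}D(w^Sf^2)=\sum_{T\cap T'=\emptyset}\omega(\pi(S)\cup T\cup T')\,\varphi_T\varphi_{T'}.$$

Since $|U|=|T|$, the inclusion $T\subseteq\pi(U)$ forces $\pi(U)=T$. By inclusion and exclusion,

$$\varphi_T=\sum_{B\subseteq T}(-1)^{|T\setminus B|}F_{\pi(S)\cup B}.$$

Every set $\pi(S)\cup B$ here has at most $|S|+d\le k-1$ elements, so it occurs in $\Sigma$. Therefore

$$N^{|S|}D(w^Sf^2)\le C_3\Sigma.\tag{17}$$

Take $K:=C_3$. Then Lemma 6, (16) and (17) give

$$N^{|S|}\Lambda(w^Sf^2)\ge\Big(\frac1{C_1}-\frac{C_2C_3}N\Big)\Theta,$$

which is nonnegative for $N\ge C_1C_2C_3$. ∎

THEOREM 9. *For every integer $\alpha\ge2$ and every real $t\ge\alpha$, there are a graph $G$ with $\alpha(G)=\alpha$ and a constant $C>0$ such that*

$$\mu^*_{\alpha+1,\lambda}\le-C\lambda^{-2}<0=p^*\quad\text{for all }\lambda>0.$$

*Proof.* Let $k:=\alpha+1$ and $s:=\lfloor t\rfloor+1$, so that $s\ge k$ and $s>t$. Take $N$ and $\Lambda$ from Proposition 8, and take $q$ as in (8). Equip $\mathbb F_q^k$ with a nondegenerate symmetric bilinear form of nonsquare discriminant, and let $\Omega$ be its set of unit vectors.

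*The graph.* The node set of $G$ is $[s]\times[N]\times\Omega$. Two distinct nodes $(b,j,v)$ and $(b',j',v')$ are nonadjacent if and only if

$$b\ne b'\quad\text{and}\quad\langle v,v'\rangle=0.$$

A stable set gives a frame of the same size, and conversely. Hence $\alpha(G)=k-1=\alpha$.

*The functional.* For a monomial $\mathbf m$ in $z$, let $\overline{\mathbf m}$ be its image under $z_{(b,j,v)}\mapsto w_{(b,j)}$, and let $A(\mathbf m)\subseteq[s]$ be the set of first coordinates of its variables. If $|A(\mathbf m)|\le k-1$, let $\mathcal E(\mathbf m)$ be the event that a uniform $A(\mathbf m)$-frame satisfies $\xi_b=v$ for every variable $z_{(b,j,v)}$ of $\mathbf m$. For $\deg\mathbf m\le k$, define

$$L(\mathbf m):=\begin{cases}\Lambda(\overline{\mathbf m})\Pr(\mathcal E(\mathbf m))&\text{if }|A(\mathbf m)|\le k-1,\\0&\text{if }|A(\mathbf m)|=k.\end{cases}\tag{18}$$

Then $L(1)=1$ and $\sum_uL(z_u^3)=\sum_iL_i>0$, where $L_i:=\Lambda(w_i^3)$. By Lemma 1 and (5), it suffices to verify (6) and (7) for $L$.

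*The equations (7).* Let $P^0$ be the matrix (1) for $G_N$. Let $\mathbf m$ be a monomial of degree at most $k-2$ that is divisible by $z_u$, where $u=(i,v)$ and $i=(b,j)$. Let $u'=(i',v')$, with $i'=(b',j')$, be a node for which $\Pr(\mathcal E(\mathbf mz_{u'}))>0$.

If $b=b'$, then $P_{uu'}=t-1$. If $b\ne b'$, then $\langle v,v'\rangle=0$ and $P_{uu'}=-1$. In both cases $P_{uu'}=P^0_{ii'}$. As $|A(\mathbf mz_{u'})|\le k-1$, consistency gives $\sum_{v'}\Pr(\mathcal E(\mathbf mz_{(i',v')}))=\Pr(\mathcal E(\mathbf m))$ for each $i'$. Hence

$$L\big(\mathbf m((Pz)_u+z_u^2)\big)=\Pr(\mathcal E(\mathbf m))\,\Lambda\big(\overline{\mathbf m}((P^0w)_i+w_i^2)\big)=0.$$

*The inequalities (6).* Fix $S$ with $|S|\le k$, and set $d:=\lfloor(k-|S|)/2\rfloor$ and $B:=A(z^S)$. We must show that the matrix $(L(z^S\mathbf m\mathbf m'))$, indexed by the monomials of degree at most $d$, is positive semidefinite. It is zero if $|B|=k$ or if $\Pr(\mathcal E(z^S))=0$.

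Otherwise $\mathcal E(z^S)$ is the event $\xi_B=\theta$ for some $B$-frame $\theta$. Let $E$ be the orthogonal complement of $\theta$. Its dimension is $e=k-|B|\ge1$, and $d\le e-1$ since $d\le e/2$. For $\deg\mathbf m\le d$, substitute $\xi_B=\theta$ in the indicator of $\mathcal E(\mathbf m)$. This gives a function $\phi_{\mathbf m}$ on the $(A(\mathbf m)\setminus B)$-frames of $E$. Let $\Gamma\succeq0$ be the matrix that Lemma 4 provides for these functions. Then, for all $\mathbf m,\mathbf m'$,

$$L(z^S\mathbf m\mathbf m')=\Pr(\mathcal E(z^S))\cdot\Lambda\big(\overline{z^S}\,\overline{\mathbf m}\,\overline{\mathbf m'}\big)\cdot\Gamma_{\mathbf m\mathbf m'}.\tag{19}$$

Indeed, if $|A(z^S\mathbf m\mathbf m')|\le k-1$, this follows from (18) by conditioning on $\xi_B=\theta$. If $|A(z^S\mathbf m\mathbf m')|=k$, the left side vanishes by (18), and the right side vanishes by Proposition 8, whatever the entry of $\Gamma$ may be.

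The middle factor in (19) defines a positive semidefinite matrix, because $\Lambda$ is admissible. The Schur product theorem completes the proof. ∎

3.3. **Examples in the noncopositive case.** When $t<\alpha(G)$, the method of [11] certifies noncopositivity by extracting a point through (4). Our two examples encode the impossible task of splitting an odd number of items into equal halves.

THEOREM 10. ([7]; see also [12]) *Let $\ell\ge3$ be odd. On the polynomials in $\eta_1,\dots,\eta_\ell$ of degree at most $\ell-1$, there is a linear functional $\mathcal G$ with $\mathcal G(1)=1$ that is nonnegative on squares and vanishes on the multiples of $\eta_i^2-\eta_i$ $(i=1,\dots,\ell)$ and of $\sum_i\eta_i-\ell/2$.*

Fix an odd $\ell\ge9$ and an order $k$ with $4\le k\le(\ell-1)/2$, and recall that $\lambda=2/3$. In both examples we replace each variable $z_j$ by a positive multiple of $1$, $\eta_i$ or $1-\eta_i$, and then apply $\mathcal G$. The resulting functional $L$ satisfies (6). Indeed, modulo the relations $\eta_i^2=\eta_i$, the polynomial $z^Sf^2$ is a positive multiple of $(z^Sf)^2$, which has degree at most $2k\le\ell-1$.

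EXAMPLE 1. Let $G$ consist of two cliques of size $\ell$ joined by a perfect matching, and let $t:=2-2/\ell$. Then $n=2\ell$ and $\alpha(G)=2$. Denote the $z$-variables at the ends of the $i$-th matching edge by $u_i,v_i$.

Substitute $u_i=\eta_i$ and $v_i=1-\eta_i$. Modulo $\sum_i\eta_i=\ell/2$, the expression $(Pz)_j+z_j^2$ at the node of $u_i$ becomes $t(1-\eta_i)-1+\eta_i^2$. Its product with $\eta_i$ is a multiple of $\eta_i^2-\eta_i$. The other clique is symmetric, so (7) holds. By Lemma 1, $\mu^*_{k,\lambda}\le-\ell$.

For real $z\ge0$, put $U:=\sum_iu_i$ and $V:=\sum_iv_i$. Then

$$p=\tfrac t2(U-V)^2-\tfrac1\ell(U+V)^2+2t\sum_iu_iv_i.$$

The Cauchy–Schwarz inequality gives $p_\lambda\ge\frac t2(U-V)^2+\sum_i\psi(u_i,v_i)$, where, with $T:=u+v$,

$$\psi(u,v):=-T^2+\tfrac23T^3+2uv(t-T).$$

If $T\ge t$, then $uv\le T^2/4$ gives $\psi\ge T^2(T/6-1/\ell)\ge0$. If $T<t$, then $\psi\ge-1/3$, with equality only for $\{u,v\}=\{0,1\}$. Since $\ell$ is odd, equality for all $i$ forces $U\ne V$. Hence $p^*_\lambda>-\ell/3$, and Lemma 2 gives $\mu^*_\lambda>-\ell\ge\mu^*_{k,\lambda}$.

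EXAMPLE 2. Let $N:=\lceil2\sqrt\ell\,\rceil$. Replace each node of the previous graph by a clique of $N$ nodes, and join two such cliques completely when the original nodes were adjacent. Add one isolated node, with variable $z_0$. Then $n=2\ell N+1$ and $\alpha(G)=3$. We take $t:=2$, so that $t$ and $\alpha(G)$ are as in [11, Example 8].

Let $a>0$ satisfy $a^3+a=\ell N$. Substitute $z_0=a^2$, and substitute $a\eta_i$ and $a(1-\eta_i)$ for the variables of the two cliques in the $i$-th matched pair. At the isolated node, $(Pz)_0+z_0^2$ becomes $a^2-\ell Na+a^4=0$. At a node carrying $a\eta_i$, modulo $\sum_i\eta_i=\ell/2$, the expression $(Pz)_j+z_j^2$ becomes

$$2Na(1-\eta_i)-a^2(1-\eta_i^2).$$

So (7) holds as before, and

$$\mu^*_{k,\lambda}\le-a^6-\ell Na^3=-(a^4+2a^6).\tag{20}$$

For real $z\ge0$, let $u_i,v_i$ be the averages of $z$ over the two cliques of the $i$-th pair, and define $U,V$ as before. By convexity of the cube,

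$$p_\lambda\ge z_0^2+\tfrac23z_0^3+N^2(U-V)^2+N\sum_i\psi(u_i,v_i),$$

where now

$$\psi(u,v):=-2z_0T+4Nuv+\tfrac23(u^3+v^3)=-2z_0T+\tfrac23T^3+2uv(2N-T).$$

The first expression shows that $\psi\ge-\frac83z_0^{3/2}$. Since $N^2\ge4\ell$, this gives $p_\lambda\ge0$ when $z_0=0$ or $z_0>N^2$.

Let $0<z_0\le N^2$. If $T\ge2N$, then $uv\le T^2/4$ gives $\psi\ge T(NT-2z_0)\ge0$. If $T<2N$, then $\psi\ge-\frac43z_0^{3/2}$, with equality only for $\{u,v\}=\{0,\sqrt{z_0}\}$. Again, equality for all $i$ forces $U\ne V$. Therefore

$$p_\lambda>z_0^2+\tfrac23z_0^3-\tfrac43\ell Nz_0^{3/2}\ge-\tfrac13(a^4+2a^6),$$

because the middle expression is smallest at $z_0=a^2$. Lemma 2 and (20) now give $\mu^*_\lambda>\mu^*_{k,\lambda}$.

Together with Lemma 2 and (5), the two examples prove the following.

THEOREM 11. *Let $\ell\ge9$ be odd, and let $(G,t)$ be the pair of Example 1, where $n=2\ell$, $\alpha(G)=2$ and $t=2-4/n$, or the pair of Example 2, where $n=2\ell\lceil2\sqrt\ell\,\rceil+1$, $\alpha(G)=3$ and $t=2$. For all $\lambda>0$ and $4\le k\le(\ell-1)/2$, we have $\mu^*_{k,\lambda}<\mu^*_\lambda$, and no optimal solution of (3) satisfies the rank condition (4).* ∎

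## 4. CONCLUSIONS

On copositive Motzkin–Straus matrices, the order $4n$ of [11] can be lowered to $\alpha(G)+2$, and for no value $\alpha(G)\ge2$ can it be lowered further. This remains true if one only wants to certify a very weak bound $t$, for which $p$ is positive definite. For $t=2$, a negative value at order 4 proves that $P$ is not copositive. A value at order 3 that tends to $-\infty$ as $\lambda\to0$ does not prove this.

On noncopositive matrices, the value $\mu^*_\lambda$ is harder to obtain than the answer to the copositivity question. In Example 2, the test (14) settles the question at order 4, while exactness needs order $\Omega(n^{2/3})$. Example 1 shows that the bound $4n$ is correct up to a constant factor already for $\alpha(G)=2$, if $t$ may depend on $n$. By the interlacing property [11, Theorem 17], the failures of exactness in Theorems 9 and 11 also hold for the classical moment relaxations of the same order in [11, (12)].

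All our statements concern the homogeneous form (1) and exact optimal values. The graphs in Theorem 9 are large, and we have not determined how their smallest possible size grows with $\alpha$ and $t$.
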